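\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\rem}[1]{\textbf{\textit{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{\bf Beyond Common Protocols for Decentralized Bandits\\ in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing bounds on agent-optimal regret in decentralized matching markets assume that the agents follow a common protocol. We show that in every market a single agent can secure its agent-optimal stable reward on its own. Its competitors may run arbitrary and different no-swap-regret or mean-based algorithms. The agent sees only its own rewards and collisions, and knows only the arms and a bound $T$ on the horizon. With one tuning, our algorithm has regret $O(\sqrt T\log T)$ against standard no-swap-regret learners, which is optimal, and $O(\log^3T)$ against $\varepsilon$-greedy learners. For $N$ agents, $N$ arms and reward gap $\Delta$, the worst-case constant in the first bound is $\Delta^{-N^2\pm O(N)}$, up to a factor depending only on $N$. We prove that no algorithm avoids this constant or the need for a horizon. Against learners with bounded memory all constants are polynomial. Finally, we determine when no agent needs a special algorithm. In a balanced market, all no-swap-regret learners converge to the proposer-optimal stable matching, whichever side proposes, if and only if the market satisfies \emph{uniqueness consistency}. For external regret, the exact condition on the preference profile is the sequential preference condition.
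\end{abstract}

\section{Introduction}
Workers on an online platform find out which jobs suit them by trying those jobs, and they compete for the chance to try. The bandit model of Liu, Mania and Jordan~\cite{lmj} captures this situation. In each round each of $N$ agents proposes to one of $K$ arms. An arm accepts its favorite proposer, who receives a noisy reward. Performance is measured against the agent-optimal stable matching, which every agent weakly prefers to every other stable matching~\cite{gs}.

Basu, Sankararaman and Sankararaman~\cite{bss} gave a fully decentralized algorithm with agent-optimal regret $O(\log^{1+\varepsilon}T)$ in all markets. They gave another, UCB-D4, with regret $O(\log T)$ under uniqueness consistency. Logarithmic regret has since been obtained in all markets~\cite{zwf,kl,kwl}, even without a common clock~\cite{cgz}. Each of these results prescribes the algorithm of every agent. A worker who joins a platform cannot do that. At most, she can expect her competitors to learn sensibly in their own interest.

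It is not clear that the agent-optimal benchmark means anything for such a worker. Every stable matching is an equilibrium, and moving to a better one requires a whole cycle of agents to change arms. An agent can therefore have zero regret in the usual sense and linear regret against its agent-optimal arm.

We show that the benchmark is nevertheless an individual guarantee. An agent attains it by abandoning arms more slowly than its competitors do. We also show that uniqueness consistency, which later protocols made unnecessary, has an exact meaning once no protocol is imposed.

\subsection{Main Contributions}
\textbf{1. General markets.} We give an algorithm, Patient Elimination, that attains sublinear agent-optimal regret in every market for any set of agents who adopt it, including a single agent (Theorem~\ref{thm:main}). The other agents need only be \emph{prudent}: they rarely settle for less than an arm that is almost always available to them. No-swap-regret, mean-based and $\varepsilon$-greedy learners are all prudent. To our knowledge this is the first agent-optimal guarantee for general markets that does not prescribe the other agents' algorithms.

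\rem{Algorithmic.} We use the local deletion idea of~\cite{bss}, in which an agent drops an arm after too many collisions. Our deletions are permanent, and the threshold in round $t$ is $f+\beta t$. There is no communication, ranking of agents or joint exploration. The agent inherits the learning rate of its competitors without having to know it.

\rem{Theoretical.} We show that prudent learners carry out \emph{arm-proposing} deferred acceptance, although the agents are the ones who propose. In that procedure a patient agent acts as if it had truncated its preference list at its agent-optimal arm, which it does not know. The truncation delivers exactly that arm.

\textbf{2. Lower bounds.} Against standard no-swap-regret learners, our dependence on $T$ is optimal. For $K=N$, so is the exponent of $1/\Delta$, up to lower-order terms. Without a bound on the horizon, no algorithm guarantees regret $O(T^{1-\varepsilon})$, even with two agents (Theorem~\ref{thm:lower}).

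\textbf{3. Markets with uniqueness consistency.} We characterize the markets in which arbitrary no-regret learners succeed unaided (Theorem~\ref{thm:char}). The two structural conditions that are sufficient for the analysis in~\cite{bss} turn out to be the exact conditions for swap regret, when either side may propose, and for external regret.

\subsection{Related Work}
Decentralized matching bandits were first analyzed in~\cite{sbs,lrmj}. Besides the protocols above, there are coordination-free dynamics with logarithmic regret in $\alpha$-reducible markets~\cite{mms} and under the sequential preference condition~\cite{es}. There are also dynamics that converge in general markets~\cite{es,sfm}. These results too specify the rule that every agent follows. Arm-proposing deferred acceptance is used as a design tool for learning in~\cite{kl2,hrz}. Here it arises from the agents' individual guarantees.

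Several ideas come from game theory. Adaptive learners eliminate iteratively dominated actions~\cite{mr}, and no-regret learners may do so exponentially slowly~\cite{wxy}. Alcalde~\cite{alc} showed that iterated dominance in the Gale--Shapley mechanism favors the side that does not propose. Gale and Sotomayor~\cite{gso} showed that the receiving side can obtain its best stable partners by truncating its preferences. Both results assume known preferences.

Play against a no-regret learner is studied for two-player games in~\cite{dss,bsv}. In particular,~\cite{bsv} learns a Stackelberg strategy when the optimizer knows its own payoffs, by simulating best-response queries. Our agent faces many learners, observes none of their actions, and does not know its own payoffs. From~\cite{bsv} we borrow the device of following a script and falling back to a no-regret algorithm. The geometric weights in our lower bound are in the spirit of the electronic mail game~\cite{rub}.

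\section{System Model}
\textbf{Agents and arms.} There are $N$ agents and $K\ge\max(N,2)$ arms. Each arm $k$ has a strict ranking of the agents. In round $t$, agent $j$ plays an arm $P_j(t)$. Given the past, the agents choose independently. Each arm is matched to the best agent playing it. A matched agent receives an independent reward in $[0,1]$, from a fixed distribution with mean $\mu_{jk}\in(0,1]$. Any other agent observes a collision and receives $0$. Preferences are strict, so
\[
\Delta=\min_{j,\;k\ne k'}|\mu_{jk}-\mu_{jk'}|>0 .
\]
Arm $k$ is \emph{blocked} for $j$ in round $t$ if it is played by an agent that $k$ prefers to $j$, whether or not $j$ plays it. We write $u_{jt}(k)=\mu_{jk}\mathbf 1\{k\text{ is not blocked for }j\text{ in round }t\}$. Throughout, $T\ge3$.

\textbf{Stable matching and regret.} A matching of all agents is \emph{stable} if, whenever an agent prefers some arm to its own, that arm is matched to an agent it ranks higher. Let $M^*$ be the agent-optimal stable matching, and let $k_j^*=M^*(j)$. The agent-optimal regret is
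\[
R_j(t)=t\mu_{jk_j^*}-\E\sum_{s\le t}u_{js}(P_j(s)).
\]

\textbf{No-regret learners.} The \emph{swap regret} of agent $j$ is
\[
\Swap_j(t)=\max_{\phi:[K]\to[K]}\ \sum_{s\le t}\big[u_{js}(\phi(P_j(s)))-u_{js}(P_j(s))\big].
\]
The \emph{external regret} $\Ext_j(t)$ restricts $\phi$ to constant maps. We use the following high-probability form of the result of Blum and Mansour~\cite{bm}. Passing from realized rewards to $u_{js}$ adds only an Azuma--Hoeffding term.

\begin{fact}[\cite{jlwy,hp}]\label{fact}
There are a constant $C_K$ and a horizon-free bandit algorithm such that, for all $t$ and $\delta\in(0,1)$, and whatever the other agents do, $\Swap_j(t)\le C_K\sqrt t\log(2/\delta)$ with probability at least $1-\delta$.
\end{fact}

Accordingly, we call an algorithm \emph{$C$-standard} if, whatever the other agents do, with probability at least $1-1/T$ it has $\Swap_j(t)\le C\sqrt t\log T$ for all $t\le T$.

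\textbf{Prudent and forgetful learners.} Our upper bound needs much less than small swap regret. Among the first $t$ rounds, let $B_{jk}(t)$ count those in which $k$ is blocked for $j$. Let $W_{jk}(t)$ count those in which $j$ is matched to an arm it likes less than $k$.

\begin{definition}
An algorithm for agent $j$ is \emph{$(a,c,\delta)$-prudent}, where $a(t)\ge 0$ and $c\ge0$, if whatever the other agents do, with probability at least $1-\delta$,
\[
W_{jk}(t)\le a(t)+c\,B_{jk}(t)\qquad\text{for all arms }k\text{ and all }t\le T .
\]
\end{definition}

\begin{definition}
Cut time into blocks of $w$ rounds. An algorithm for agent $j$ is \emph{$(w,b,\delta)$-forgetful} if, whatever the other agents do, with probability at least $1-\delta$ the following holds for every arm $k$ and every two consecutive blocks. If $k$ is blocked for $j$ at most $\Delta w/8$ times in each of them, then in the second block $j$ is matched at most $b$ times to arms worse than $k$.
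\end{definition}

An algorithm is \emph{$\zeta$-mean-based}~\cite{bmsw} if, for each round and arm, the following event has probability at most $\zeta$: the arm is played although its cumulative value of $u_{js}$ trails that of another arm by more than $\zeta T$. Suitably tuned, Hedge and EXP3 have this property with $\zeta=o(1)$. An \emph{$\varepsilon$-greedy} learner explores a uniformly random arm with probability $\gamma_t$ in round $t$. Otherwise it plays the arm with the largest estimated cumulative reward, using importance-weighted estimates from the exploring rounds.

\begin{proposition}\label{prop:examples}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item An algorithm that guarantees $\Swap_j(t)\le S(t)$ for all $t\le T$ with probability at least $1-\delta$ is $(S/\Delta,\,1/\Delta,\,\delta)$-prudent.
\item A $\zeta$-mean-based algorithm is $(K\sqrt\zeta\,T+\zeta T/\Delta+1,\ 1/\Delta,\ \sqrt\zeta)$-prudent.
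\item For large $T$, $\varepsilon$-greedy with $\gamma_t=\min(1,\log^2(T)/t)$ is $(a,2/\Delta,1/T)$-prudent, with $a(t)=O(\min(\sqrt t\log T,\log^3T))$.
\item Suppose $\varepsilon$-greedy has constant rate $\gamma$ and uses only the last $w$ rounds. If $T\ge4K^2$ and $\gamma w\ge C_0K\log(T)/\Delta^2$, for an absolute constant $C_0$, then it is $(w,2\gamma w,1/T)$-forgetful.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. We add two remarks on the model.

\rem{1. Information.} Our agent has the fully decentralized feedback of~\cite{bss} and need not know $N$. Its competitors may have any further information. Their guarantees need only hold in the market at hand.

\rem{2. Some assumption on the competitors is needed.} An agent with top priority can deny us an arm by playing it forever. Even sublinear external regret of the competitors is not enough, as Appendix~\ref{app:char} shows.

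\section{Achieving Agent-Optimal Regret without a Common Protocol}
Algorithm~\ref{alg} runs confidence-interval elimination~\cite{emm} on a set $\cA$ of active arms. A collision never lowers the estimate of an arm. It only counts toward the deletion of that arm. We call the agents who run the algorithm \emph{patient}.

\begin{algorithm}[ht]
\caption{Patient Elimination (for one agent)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon bound $T$, parameters $f\ge1$ and $\beta\ge0$
\STATE $\cA\gets[K]$; for all $k$, set $n_k\gets0$, $C_k\gets0$, $l_k\gets0$, $h_k\gets1$
\FOR{$t=1,\dots,T$}
\STATE The \emph{contenders} are the arms $k\in\cA$ with $h_k\ge\max_{k'\in\cA}l_{k'}$
\STATE Play a contender $k$ with the smallest $n_k$ (any arm if there is no contender)
\IF{matched}
\STATE $n_k\gets n_k+1$; update the empirical mean $\hat\mu_k$ of the $n_k$ rewards
\STATE $l_k\gets\max\big(l_k,\hat\mu_k-\sqrt{2\log(T)/n_k}\big)$, \ $h_k\gets\min\big(h_k,\hat\mu_k+\sqrt{2\log(T)/n_k}\big)$
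\ELSE
\STATE $C_k\gets C_k+1$; if $C_k\ge f+\beta t$, delete $k$ from $\cA$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{System parameters.} Let $\cP\subseteq[N]$ be the set of patient agents. Appendix~\ref{app:main} defines a \emph{depth} $L\le NK$, the number of stages in a deferred acceptance procedure determined by the market and $\cP$. Under uniqueness consistency $L\le N$, and if $\cP=[N]$ then $L=0$. Let
\[
V=K\Big(\frac{32\log T}{\Delta^2}+1\Big),\qquad \eta=N\delta T+\frac{2NK}{T^2}.
\]

\begin{theorem}\label{thm:main}
Consider any market and any set $\cP$ of patient agents. Assume one of the following.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Every other agent is $(a,c,\delta)$-prudent. In this case let $\Lambda(t)=N\,(a(t)+V)\sum_{r=0}^Lc^r$.
\item Every other agent is $(w,b,\delta)$-forgetful, and $N(b+V)\le\Delta w/8$. In this case let $\Lambda(t)=N\,(Lw+b\lceil t/w\rceil+V)$.
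\end{enumerate}
Suppose that the parameters of each patient agent satisfy
\begin{equation}\label{eq:cond}
2K\beta\le\Delta\qquad\text{and}\qquad f+\beta t>\Lambda(t)\ \text{ for all }t\le T .
\end{equation}
Then every $j\in\cP$ has, for all $t\le T$,
\[
R_j(t)\le\underbrace{\Lambda(t)}_{\text{blocking of }k_j^*}+\underbrace{2K(f+1)}_{\text{deletion}}+\underbrace{2V}_{\text{estimation}}+\ \eta .
\]
Moreover, there is a stable matching $M$, agreeing with $M^*$ on $\cP$, such that the expected total reward of each $i\notin\cP$ is at least $T\mu_{iM(i)}-\E[\Ext_i(T)]-\Lambda(T)-\eta$.
\end{theorem}

For large $T$, condition~\eqref{eq:cond} can be met without knowing $\Delta$, $N$ or $L$.

\begin{corollary}\label{cor}
In every market, each patient agent $j$ has the following guarantees.
\begin{enumerate}[noitemsep]
\item Take $f=\log^3T$ and $\beta=1/\sqrt{\log T}$. Suppose the other agents are $(a,c,1/T)$-prudent, with $c$ fixed and $a(t)=O(\sqrt t\log T)$. Then $R_j(T)=O(a(T)+\log^3T)$ as $T\to\infty$. This is $O(\sqrt T\log T)$ against $C$-standard learners, and $O(\log^3T)$ against the learners of Proposition~\ref{prop:examples}(c).
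\item Take $f=\zeta^{1/3}T+\sqrt T$ and $\beta=0$. Against $\zeta$-mean-based learners with $\zeta=o(1)$, we have $R_j(T)\le o(T)$.
\item Fix $\varepsilon\in(0,1/2)$, and take $f=T^{1/2+\varepsilon}$ and $\beta=0$. Against the learners of Proposition~\ref{prop:examples}(d) with $w=\lceil T^{(1+\varepsilon)/2}\rceil$ and $\gamma=w/T$, we have $R_j(T)=O(KT^{1/2+\varepsilon})$ with an absolute constant, once $T$ exceeds a polynomial in $K/\Delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\Lambda(t)=O(\sqrt t\log T)$, while $f+\beta t\ge2\sqrt{f\beta t}=2\sqrt t\log^{5/4}T$. In the second case $\Lambda(T)=O(\sqrt\zeta\,T+\log T)=o(f)$ and $\eta=o(T)$. In the third case $b=2\gamma w=\Theta(T^\varepsilon)$ and $\Lambda(T)=O(N^2Kw+NV)$, so all the required inequalities hold beyond a polynomial threshold.
\end{proof}

\rem{1. Comparison with protocols.} If a protocol can be imposed, regret $O(\log T)$ is known~\cite{zwf,cgz}, and we do not improve it. Theorem~\ref{thm:main} applies where no protocol can be imposed. When all agents happen to be patient, $f=\log^{1+\varepsilon}T$ and $\beta=0$ recover the general-market rate of~\cite{bss}.

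\rem{2. Cold start.} The first tuning in Corollary~\ref{cor} depends on the horizon only through $\log T$, but it takes effect late. Against $C$-standard learners, $f=\sqrt T$ and $\beta=T^{-1/4}$ give the same order of regret. They satisfy~\eqref{eq:cond} once $T$ exceeds a polynomial in $C$, $K$ and $\Delta^{-L-1}$. The exponential dependence on $L$ cannot be removed for this class of competitors, as we show next.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For each $N\ge3$ there is a constant $C$ with the following property. Let $\Delta=1/(2\rho)$ for an integer $\rho\ge N-1$. There is a market with $N$ agents, $N$ arms and gap $\Delta$, and an agent $j$, such that for every $T\ge3N^2$ some $C$-standard competitors force
\[
R_j(T)\ge\tfrac12\min\Big\{\lfloor T/3\rfloor,\ (2\Delta)^{-N(N-2)}\lfloor\sqrt T\log T\rfloor\Big\}
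\]
on every algorithm of agent $j$.
\item There is an absolute constant $C$ such that, for every $\varepsilon>0$ and every horizon-free algorithm of agent~1, there is a market with $N=K=2$ and a competitor against which $R_1(T)\le O(T^{1-\varepsilon})$ fails. The competitor is horizon-free, uses bandit feedback, and is $C$-standard for every $T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part~(a) the competitors observe one another's actions, which Theorem~\ref{thm:main} permits.

\subsection{Key Insights into the Proof of Theorem~\ref{thm:main}}
\textbf{Why adapting fails.} Suppose agent 1 prefers arm 1 and agent 2 prefers arm 2, while each arm prefers the other agent. If the agents sit on their second choices, neither gains by deviating. Now let agent 1 insist on arm 1 despite the collisions. Arm 2 is then always available to agent 2. A prudent agent 2 moves there, and this frees arm 1.

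\textbf{Prudence runs deferred acceptance in reverse.} An arm is never blocked for its favorite agent, so that agent rarely settles for anything worse. Those worse arms then become available to the next agents on their lists, and so on. This is deferred acceptance with the arms proposing. A patient agent is rarely matched below $k_j^*$ as long as $k_j^*$ is active. We show that the procedure must then end by offering it $k_j^*$. Hence $k_j^*$ is rarely blocked and stays active. A coupling removes the apparent circularity.

\textbf{Linear patience pays for itself.} The threshold $f+\beta t$ allows linearly many collisions. However, until the agent settles on $k_j^*$, almost all its matches are with strictly better arms. Each such match gains at least $\Delta$ over the benchmark. This covers the linear part of the collisions when $2K\beta\le\Delta$.

\section{Convergence of Arbitrary Learners under Uniqueness Consistency}
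We now ask what happens when nobody is patient.

\textbf{Combinatorial characterization.} A \emph{left order} of a stable matching lists its pairs so that each agent prefers its own arm to the arms of all later pairs. A \emph{right order} lists them so that each arm prefers its own agent to the agents of all later pairs. The \emph{$\alpha$-condition} asks for a stable matching with a left order and a right order. The \emph{sequential preference condition} (SPC)~\cite{eec} asks for one list that is both. A market satisfies \emph{uniqueness consistency} if it has a unique stable matching, and so does every submarket formed by a subset of the stable pairs. Karpov~\cite{kar} proved that this is equivalent to the $\alpha$-condition; see~\cite{bss} for $N<K$.

In this section, a \emph{no-swap-regret learner} is a bandit algorithm, possibly depending on $T$, with $\E[\Swap_j(T)]=o(T)$ in every market, whatever the other agents do. No-external-regret learners are defined in the same way. Play \emph{converges} if the expected number of rounds in which some agent $j$ does not play $k_j^*$ is $o(T)$.

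\begin{theorem}\label{thm:char}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every profile of no-swap-regret learners has $R_j(T)\le o(T)$ for all $j$ if and only if the stable matching is unique.
\item Play converges for every profile of no-swap-regret learners if and only if the stable matching is unique and has a left order. In particular, when $N=K$, this holds whichever side proposes if and only if the market satisfies uniqueness consistency.
\item Fix the rankings of both sides. Play converges for every profile of no-external-regret learners and all means consistent with the rankings if and only if SPC holds.
\end{enumerate}
\end{theorem}

When the arms propose in part~(b), they may have any means in $(0,1]$ consistent with their rankings. The proof is in Appendix~\ref{app:char}. In the positive cases of (b) and (c), it bounds the number of rounds away from $M^*$ by a fixed linear combination of the agents' swap or external regrets, on every sample path.

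\rem{The conditions differ.} In both systems below, the unique stable matching is $\{(a,1),(b,2),(c,3)\}$. The first satisfies the $\alpha$-condition but not SPC. The second has a left order but no right order.
\begin{align*}
&a{:}\ 1>2>3,\quad b{:}\ 1>2>3,\quad c{:}\ 2>3>1; &&1{:}\ c>a>b,\quad 2{:}\ b>a>c,\quad 3{:}\ c>a>b.\\
&a{:}\ 1>2>3,\quad b{:}\ 2>3>1,\quad c{:}\ 3>1>2; &&1{:}\ b>a>c,\quad 2{:}\ a>b>c,\quad 3{:}\ a>b>c.
\end{align*}

\section{Conclusion}
Among prudent competitors, an agent that is itself prudent and has no external regret earns at least its worst stable reward. A patient agent earns its best stable reward, in any market and without anyone's cooperation. Uniqueness consistency marks the balanced markets in which no-swap-regret learning from either side finds the stable matching unaided. Our constants are necessarily exponential for general no-swap-regret competitors and are polynomial for forgetful ones. It remains open whether they are polynomial in typical random markets for all prudent competitors.

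\begin{thebibliography}{99}\small
\bibitem{alc} J.~Alcalde. Implementation of stable solutions to marriage problems. \emph{Journal of Economic Theory}, 1996.
\bibitem{bss} S.~Basu, K.~A. Sankararaman, and A.~Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. \emph{ICML}, 2021.
\bibitem{bm} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem{bmsw} M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Selling to a no-regret buyer. \emph{EC}, 2018.
\bibitem{bsv} W.~Brown, J.~Schneider, and K.~Vodrahalli. Is learning in games good for the learners? \emph{NeurIPS}, 2023.
\bibitem{cgz} J.~Chen, M.~Gao, and Z.~Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
\bibitem{dss} Y.~Deng, J.~Schneider, and B.~Sivan. Strategizing against no-regret learners. \emph{NeurIPS}, 2019.
\bibitem{eec} J.~Eeckhout. On the uniqueness of stable marriage matchings. \emph{Economics Letters}, 2000.
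\bibitem{es} S.~R. Etesami and R.~Srikant. Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach. arXiv:2407.21294, 2024.
\bibitem{emm} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem{fre} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem{gs} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 1962.
\bibitem{gso} D.~Gale and M.~Sotomayor. Ms.\ Machiavelli and the stable matching problem. \emph{American Mathematical Monthly}, 1985.
\bibitem{hrz} H.~Hosseini, S.~Roy, and D.~Zhang. Putting Gale \& Shapley to work: Guaranteeing stability through learning. arXiv:2410.04376, 2024.
\bibitem{hp} Z.~Huang and J.~Pan. A near-optimal high-probability swap-regret upper bound for multi-agent bandits in unknown general-sum games. \emph{UAI}, 2023.
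\bibitem{jlwy} C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem{kar} A.~Karpov. A necessary and sufficient condition for uniqueness consistency in the stable marriage matching problem. \emph{Economics Letters}, 2019.
\bibitem{kl} F.~Kong and S.~Li. Player-optimal stable regret for bandit learning in matching markets. \emph{SODA}, 2023.
\bibitem{kl2} F.~Kong and S.~Li. Improved bandits in many-to-one matching markets with incentive compatibility. \emph{AAAI}, 2024.
\bibitem{kwl} F.~Kong, Z.~Wang, and S.~Li. Improved analysis for bandit learning in matching markets. \emph{NeurIPS}, 2024.
\bibitem{lmj} L.~T. Liu, H.~Mania, and M.~I. Jordan. Competing bandits in matching markets. \emph{AISTATS}, 2020.
\bibitem{lrmj} L.~T. Liu, F.~Ruan, H.~Mania, and M.~I. Jordan. Bandit learning in decentralized matching markets. \emph{JMLR}, 2021.
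\bibitem{mms} C.~Maheshwari, E.~Mazumdar, and S.~Sastry. Decentralized, communication- and coordination-free learning in structured matching markets. arXiv:2206.02344, 2022.
\bibitem{mr} P.~Milgrom and J.~Roberts. Adaptive and sophisticated learning in normal form games. \emph{Games and Economic Behavior}, 1991.
\bibitem{rub} A.~Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{American Economic Review}, 1989.
\bibitem{sbs} A.~Sankararaman, S.~Basu, and K.~A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. \emph{AISTATS}, 2021.
\bibitem{sfm} V.~Shah, B.~L. Ferguson, and J.~R. Marden. Learning optimal stable matches in decentralized markets with unknown preferences. arXiv:2409.04669, 2024.
\bibitem{wxy} J.~Wu, H.~Xu, and F.~Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. \emph{COLT}, 2022.
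\bibitem{zwf} Y.~Zhang, S.~Wang, and Z.~Fang. Matching in multi-arm bandit with collision. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation and Definitions}
We define increasing sets $Z_0\subseteq Z_1\subseteq\cdots$ of agent--arm pairs. They are used only in the analysis. Let
\[
Z_0=\{(j,k): j\in\cP,\ \mu_{jk}<\mu_{jk_j^*}\}.
\]
At stage $r$, each arm $k$ \emph{points} to its favorite agent $i$ with $(i,k)\notin Z_r$, if there is one. If some arm points to $i$, let $o_r(i)$ be the one that $i$ likes best. We obtain $Z_{r+1}$ from $Z_r$ by adding, for each such $i\notin\cP$, all pairs $(i,k)$ with $k$ worse than $o_r(i)$. The depth $L$ is the first $r$ with $Z_{r+1}=Z_r$. Clearly $L\le NK$, and $L=0$ if $\cP=[N]$.

The arm $o_r(i)$ still points to $i$ at stage $r+1$, so $o_r(i)$ can only improve with $r$. Hence, for $i\notin\cP$, the pairs of $i$ in $Z_{r+1}$ are exactly those with an arm worse than $o_r(i)$. There are none if no arm points to $i$.

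Let $X_r(t)$ be the total number of matches of pairs in $Z_r$ during the first $t$ rounds.

\subsection{Structural Results}
\begin{lemma}\label{lem:point}
At stage $L$, exactly one arm $M(i)$ points to each agent $i$. The matching $M$ is stable, and $M(j)=k_j^*$ for $j\in\cP$. Under the $\alpha$-condition, $L\le N$.
\end{lemma}
\begin{proof}
We claim that no pair of $M^*$ lies in any $Z_r$, and that no arm better than $k_i^*$ ever points to $i$. The first statement holds for $r=0$. Suppose it holds for $r$, and let $i$ prefer $k$ to $k_i^*$. By stability, $M^*$ matches $k$ to an agent $i'$ that $k$ prefers to $i$. Since $(i',k)\notin Z_r$, arm $k$ does not point to $i$. Thus $o_r(i)$ is no better than $k_i^*$, and $(i,k_i^*)\notin Z_{r+1}$. This proves the claim.

At stage $L$, at most one arm points to each $i\notin\cP$, as otherwise $Z_{L+1}\ne Z_L$. Only $k_j^*$ can point to $j\in\cP$, because worse arms are excluded by $Z_0$ and better arms by the claim. On the other hand, each of the $N$ arms used by $M^*$ points to someone, again by the claim. So exactly one arm points to each agent, and $M(j)=k_j^*$ on $\cP$.

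Suppose $i$ prefers $k$ to $M(i)$. Then $(i,k)\notin Z_L$, and yet $k$ does not point to $i$. So $k$ points to an agent it prefers, who is its partner in $M$. Hence $M$ is stable.

Under the $\alpha$-condition, $M^*$ is the only stable matching, and it has a right order $(i_1,k_1),\dots,(i_N,k_N)$. We show by induction on $r$ that $Z_r$ contains every pair $(i_s,k)$ with $s\le r$ and $k$ worse than $k_s$. Any agent that $k_{r+1}$ prefers to $i_{r+1}$ is some $i_s$ with $s\le r$. By stability, $i_s$ likes $k_{r+1}$ less than $k_s$, so $(i_s,k_{r+1})\in Z_r$. Therefore $k_{r+1}$ points to $i_{r+1}$ at stage $r$, which gives the inductive step. (If $i_{r+1}\in\cP$, the required pairs are already in $Z_0$.) By the claim, nothing can be added to $Z_N$.
\end{proof}

\begin{lemma}\label{lem:block}
For every sequence of plays and all $r$ and $t$,
\[
\sum_i B_{i,o_r(i)}(t)\le X_r(t),
\]
where the sum is over the agents pointed to at stage $r$. The same holds if both sides are counted within any given set of rounds.
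\end{lemma}
\begin{proof}
If $k=o_r(i)$ is blocked for $i$ in some round, then in that round $k$ is matched to an agent $i'$ that it prefers to $i$. Since $k$ points to $i$, we have $(i',k)\in Z_r$. Different agents have different arms $o_r(i)$, so no match is counted twice.
\end{proof}

\subsection{Proof of the Main Result}
Consider a \emph{modified run} in which no $j\in\cP$ ever deletes $k_j^*$ and everything else is unchanged. The modified and true runs use the same rewards and the same internal randomness. Let $\mathcal G$ be the event that, in the modified run,
\begin{itemize}[noitemsep]
\item the guarantee of every agent outside $\cP$ holds, and
\item for all $j\in\cP$, $k\in[K]$ and $n\le T$, the mean of the first $n$ rewards of the pair $(j,k)$ is within $\sqrt{2\log(T)/n}$ of $\mu_{jk}$.
\end{itemize}
The guarantees hold whatever the other agents do, so they apply to the modified run. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le N\delta+2NKT^{-3}=\eta/T$. We now work in the modified run, on $\mathcal G$.

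\textbf{Step 1: patient agents are rarely matched below $k_j^*$.} Fix $j\in\cP$. Each interval $[l_k,h_k]$ contains $\mu_{jk}$, so the best active arm is always a contender. Consider a round with at least two contenders, and let $n$ be the number of earlier matches with the arm played. The intervals of all contenders contain the point $\max_{k\in\cA}l_k$. If $n\ge1$, each of them has length at most $2\sqrt{2\log(T)/n}$. Hence $\Delta\le4\sqrt{2\log(T)/n}$, that is, $n\le32\log(T)/\Delta^2$.

It follows that at most $V$ matches of $j$ occur in rounds with several contenders. In all other rounds $j$ plays its best active arm, which is at least as good as $k_j^*$. In particular, $W_{jk_j^*}(T)\le V$.

\textbf{Step 2: $X_L(t)\le\Lambda(t)$.} In case (i), put $A=N(a(t)+V)$. Step~1 gives $X_0(t)\le A$. By the description of $Z_{r+1}$, prudence and Lemma~\ref{lem:block},
\begin{equation}\label{eq:rec}
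X_{r+1}(t)=\sum_{j\in\cP}W_{jk_j^*}(t)+\sum_{i\notin\cP}W_{i,o_r(i)}(t)\le A+c\,X_r(t),
\end{equation}
where the second sum omits agents to whom no arm points. Iterating gives the bound.

In case (ii), let $X_r^{(m)}$ count the matches of pairs in $Z_r$ within block $m$. By Step~1, $\sum_mX_0^{(m)}\le NV$. We claim that
\[
X_r^{(m)}\le Nb+X_0^{(m)}\qquad\text{for all }m\ge r+1 .
\]
This is trivial for $r=0$. Suppose it holds for $r$, and let $m\ge r+2$. Then $X_r^{(m-1)}$ and $X_r^{(m)}$ are at most $N(b+V)\le\Delta w/8$. By Lemma~\ref{lem:block}, the arm $o_r(i)$ is blocked for $i$ at most $\Delta w/8$ times in each of these two blocks. So each $i\notin\cP$ contributes at most $b$ to $X_{r+1}^{(m)}$, which proves the claim. The first $L$ blocks contain at most $NLw$ matches. Summing over blocks gives $X_L(t)\le\Lambda(t)$.

\textbf{Step 3: the two runs coincide.} By Step~2 and Lemmas~\ref{lem:point} and~\ref{lem:block},
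\begin{equation}\label{eq:B}
B_{i,M(i)}(t)\le\Lambda(t)\qquad\text{for all agents }i\text{ and all }t\le T .
\end{equation}
For $j\in\cP$ we have $M(j)=k_j^*$. After round $t$, the collision counter of $k_j^*$ is therefore at most $\Lambda(t)<f+\beta t$. So the deletion that we suppressed is never triggered. By induction on $t$, the true run equals the modified run on $\mathcal G$.

\textbf{Step 4: the regret.} Fix $j\in\cP$ and $t\le T$. Once $k_j^*$ is the only contender, it remains so. Indeed, the active arm with the largest $l_k$ is always a contender, so it is $k_j^*$. From then on the other intervals do not change, and $l_{k_j^*}$ does not decrease.

Let $\sigma\le t$ be the number of rounds, among the first $t$, that precede this moment. In these rounds there are at most $K(f+\beta\sigma+1)$ collisions, and at most $V$ matches with several contenders. Each of these costs at most $1$. Every other one of the $\sigma$ rounds is a match with a sole contender different from $k_j^*$. That contender is the best active arm, so the match gains at least $\Delta$. The regret of the first $\sigma$ rounds is thus at most
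\[
(1+\Delta)\big(V+K(f+\beta\sigma+1)\big)-\Delta\sigma\ \le\ 2V+2K(f+1)+(2K\beta-\Delta)\sigma\ \le\ 2V+2K(f+1).
\]
Afterwards $j$ plays $k_j^*$ and loses at most $\Lambda(t)$, by~\eqref{eq:B}. The event $\mathcal G^c$ adds at most $\eta$ in expectation. This proves the regret bound.

Finally, on every sample path, each agent $i$ satisfies
\begin{equation}\label{eq:ext}
\sum_{s\le T}u_{is}(P_i(s))\ge T\mu_{iM(i)}-B_{i,M(i)}(T)-\Ext_i(T).
\end{equation}
By~\eqref{eq:B}, $\E[B_{i,M(i)}(T)]\le\Lambda(T)+\eta$, which gives the last assertion. \qed

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
If $j$ likes $k'$ less than $k$, then in every round $s$,
\begin{equation}\label{eq:dom}
u_{js}(k)-u_{js}(k')\ge\Delta-\mathbf 1\{k\text{ is blocked for }j\text{ in round }s\}.
\end{equation}

(a) Let $\phi$ send every arm worse than $k$ to $k$ and fix the other arms. By~\eqref{eq:dom}, on every sample path,
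\begin{equation}\label{eq:swap}
\Delta\,W_{jk}(t)\le\Swap_j(t)+B_{jk}(t).
\end{equation}

(b) By Markov's inequality, with probability at least $1-\sqrt\zeta$ there are at most $K\sqrt\zeta\,T$ rounds in which the arm played trails by more than $\zeta T$. Suppose an arm worse than $k$ is played in any other round $s+1\le t$. Then~\eqref{eq:dom} gives $\Delta s-B_{jk}(t)\le\zeta T$. There are at most $1+(\zeta T+B_{jk}(t))/\Delta$ such rounds.

For (c) and (d), let $\hat u_s(k)$ be $K/\gamma_s$ times the reward if round $s$ explores arm $k$, and $0$ otherwise. Then $\hat u_s(k)-u_{js}(k)$ is a martingale difference. Its absolute value and its conditional variance are both at most $K/\gamma_s$. Let $J$ be a fixed set of rounds on which $\gamma_s\ge\gamma$. By Freedman's inequality~\cite{fre}, with probability at least $1-2T^{-3}$,
\begin{equation}\label{eq:fre}
\Big|\sum_{s\in J}\big(\hat u_s(k)-u_{js}(k)\big)\Big|\le\sqrt{6|J|K\log(T)/\gamma}+2K\log(T)/\gamma .
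\end{equation}
We take a union bound over the arms and over the at most $T$ sets $J$ used in each part.

(c) Let $\lambda=\log^2T$. A greedy round $s+1$ has $s\ge\lambda/2$, so all earlier rates are at least $\lambda/(2s)$. By~\eqref{eq:fre}, for large $T$ every cumulative estimate then has error at most $\Delta s/4$. If the greedy choice in round $s+1\le t$ is worse than $k$, then~\eqref{eq:dom} gives $\Delta s-B_{jk}(t)\le\Delta s/2$. There are at most $2B_{jk}(t)/\Delta$ such rounds. The expected number of exploring rounds up to $t$ is at most $\min(2\sqrt{\lambda t},\lambda(1+\log T))$. By Chernoff's bound, with probability at least $1-1/(2T)$, the actual number is at most twice this plus $O(\log T)$, for all $t$.

(d) For a round in the second block, the preceding $w$ rounds lie within the two blocks. By~\eqref{eq:dom}, arm $k$ beats every worse arm over these rounds by at least $3\Delta w/4$. For large $C_0$, each estimate has error at most $\Delta w/4$ by~\eqref{eq:fre}. So a worse arm is played only when exploring. By Chernoff's bound, with probability at least $1-1/(2T)$, no block has more than $2\gamma w$ exploring rounds. \qed

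\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (a)}
\textbf{The market.} Let $n=N-1$. Number the competitors $0,\dots,n-1$, and number the arms modulo $n+1$. For $\ell=0,\dots,n$, arm $i+1-\ell$ is the arm of \emph{level} $\ell$ for competitor $i$. Its mean is $1-(n-\ell)\Delta\ge1/2$.

We define matchings $M_0,\dots,M_{n^2}$ of the competitors. In $M_0$ everyone is at level $0$, and arm $0$ is free. For $s=i+\ell n$ with $0\le i,\ell<n$, we pass from $M_s$ to $M_{s+1}$ by moving competitor $i$ from level $\ell$ to level $\ell+1$. Since $s\equiv i-\ell \pmod{n+1}$, this is a move from arm $s+1$ to arm $s$. By induction, $M_s$ is a matching whose free arm is $s$.

Each competitor occupies each arm during exactly one interval of indices $s$. Let each arm rank the competitors in the order in which they occupy it, earliest first, and rank agent $j$ last. Agent $j$ has mean $1$ on arm $1$, and means $\frac12,\frac12-\Delta,\dots,\frac12-(n-1)\Delta$ on the other arms. The matching $M_{n^2}$ gives every competitor its best arm and leaves arm $n^2\equiv1$ free. Hence $k_j^*=1$. Agent $j$ never blocks anyone.

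\textbf{The script.} Let $m=\min\{\lfloor T/3\rfloor,\rho^{n^2-1}\lfloor\sqrt T\log T\rfloor\}$. For $0\le s<n^2$, put $w_s=\lceil m\rho^{s-n^2+1}\rceil$. Then
\[
w_0\le\sqrt T\log T,\qquad w_{s-1}\le w_s\le\rho w_{s-1}\quad(1\le s<n^2),\qquad \sum_{s<n^2}w_s\le2m+n^2\le T .
\]
Let $w_{n^2}=T-\sum_{s<n^2}w_s$. The competitors play $M_s$ in $w_s$ rounds, in an order specified below. In the $m$ rounds of $M_{n^2-1}$, arm $1$ is occupied, so agent $j$ earns at most $1/2$. In no round does it earn more than its benchmark $1$. Thus $R_j(T)\ge m/2$. This is the stated bound, because $n^2-1=N(N-2)$.

\textbf{Swap regret of the script.} Competitors are always matched, so replacing an arm by a worse one never helps. Suppose competitor $i$ replaces arm $k$ by the arm $k'$ that is $d\ge1$ levels higher. It occupies $k$ on an interval $I=\{\max(0,e-n+1),\dots,e\}$ with $e<n^2$. We have $k\equiv e+1$ and $k'\equiv e+1-d$.

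For $s\in I$, any occupant of $k'$ precedes $i$ there and therefore blocks $i$. So the replacement gains $d\Delta w_s$ at the single index $s=e+1-d$, if that index lies in $I$. It loses at least $w_s/2$ at every other $s\in I$. There are three cases.
\begin{itemize}[noitemsep]
\item If $d\ge2$, the gain is at most $n\Delta w_e\le w_e/2$. The loss at $e$ cancels it.
\item If $d=1$ and $e\ge1$, the gain is $\Delta w_e\le w_{e-1}/2$. The loss at $e-1\in I$ cancels it.
\item If $d=1$ and $e=0$, the gain is $\Delta w_0$.
\end{itemize}
Hence each competitor's swap regret over the whole script is at most $\Delta w_0$.

Give the $q$-th copy of $M_s$ the position $q/w_s$, and play the copies in order of position. A prefix of length $t$ that ends at position $\theta$ contains between $\theta w_s-1$ and $\theta w_s$ copies of each $M_s$. So $\theta\le(t+n^2+1)/T$. Since $\theta\le\sqrt\theta$, the swap regret of the prefix is at most
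\[
\theta\Delta w_0+n^2+1\le\sqrt{t+n^2+1}\,\log T+n^2+1 .
\]
Finally, let each competitor follow the script until it sees another competitor deviate, and then start the algorithm of Fact~\ref{fact}. Swap regret is subadditive over time intervals. So each competitor is $C$-standard, with $C$ depending only on $N$. \qed

\subsection{Part (b)}
Rewards are deterministic. Arm 1 prefers agent 2, arm 2 prefers agent 1, and $(\mu_{11},\mu_{12})=(1,\frac12)$. We consider two markets.
\begin{itemize}[noitemsep]
\item In market $\mathsf A$, $(\mu_{21},\mu_{22})=(1,\frac12)$. The benchmark of agent 1 is $\frac12$.
\item In market $\mathsf B$, $(\mu_{21},\mu_{22})=(1-g,1)$, where $g=2^{-m_0}$ and $m_0\ge2$ is chosen below. The benchmark of agent 1 is $1$.
\end{itemize}
In round $t$, agent 2 \emph{probes} arm 2 with probability $1/(4\sqrt t)$ and otherwise plays arm 1. A probe succeeds exactly when agent 1 plays arm 1. In $\mathsf A$, agent 2 does this forever. In $\mathsf B$, it makes a check after each round $2^m$ with $m\ge m_0$. If at least $2^{m/2}/32$ probes have succeeded so far, it switches permanently to the algorithm of Fact~\ref{fact}. Let $n_k(t)$ be the number of times agent 1 plays arm $k$ up to round $t$.

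\textbf{The competitor is standard.} With probability at least $1-1/(3T)$, the number of probes up to round $t$ is $O(\sqrt t\log T)$ for all $t\le T$. In $\mathsf A$, this number bounds the swap regret. In $\mathsf B$, before the switch, the swap regret is at most twice this number plus the positive part of
\[
g\,n_1(t)-(1-g)\,n_2(t)=gt-n_2(t).
\]
This term is at most $1$ if $t\le2^{m_0}$. It is $O(\sqrt t\log T)$ if $t\le C_1\log^2T$, where $C_1$ is a large absolute constant.

For the remaining $t$, let $2^m<t\le2^{m+1}$. The check at $2^m$ did not cause a switch. Each play of arm 1 up to round $2^m$ meets a probe with conditional probability at least $2^{-m/2}/4$. By Chernoff's bound, the event that $n_1(2^m)\ge2^{m-1}$ and no switch has occurred has probability $\exp(-\Omega(2^{m/2}))\le T^{-3}$. Outside these events, $n_2(t)\ge2^{m-1}\ge t/4\ge gt$. Together with Fact~\ref{fact}, this shows that agent 2 is $C$-standard for every $T$, with $C$ independent of $m_0$.

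\textbf{Agent 1 fails in one of the markets.} In $\mathsf A$, playing arm 2 gives regret $0$, and playing arm 1 gives expected regret at least $1/4$. Suppose $R_1(T)\le O(T^{1-\varepsilon})$ in $\mathsf A$, where we may assume $\varepsilon<1/2$. Then $\E[n_1(t)]=O(t^{1-\varepsilon})$. Summing over dyadic intervals, the expected number of successful probes up to round $2^m$ is $O(2^{m(1/2-\varepsilon)})$. By Markov's inequality, this number reaches $2^{m/2}/32$ with probability $O(2^{-\varepsilon m})$. Choose $m_0$ so that these probabilities, over all $m\ge m_0$, sum to at most $1/4$.

Until a switch, the observations of agent 1 can be coupled to be identical in the two markets. Its expected reward in $\mathsf A$ is at most $T/2$. Its expected reward in $\mathsf B$ is therefore at most $T/2+T/4$, and so $R_1(T)\ge T/4$ in $\mathsf B$. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

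\subsection{Sufficiency}
Constants here depend only on the market, and all counts are taken at time $T$. Let $\Sigma=\sum_j\Swap_j$. Apply Appendix~\ref{app:main} with $\cP=\emptyset$. Then $X_0=0$. The identity in~\eqref{eq:rec}, together with~\eqref{eq:swap} and Lemma~\ref{lem:block}, gives $X_{r+1}\le(\Sigma+X_r)/\Delta$. If the stable matching is unique, then $M=M^*$ by Lemma~\ref{lem:point}. So on every sample path,
\begin{equation}\label{eq:Bsum}
\sum_jB_{jk_j^*}\le X_L=O(\Sigma).
\end{equation}
With~\eqref{eq:ext}, this proves sufficiency in (a).

Now number the agents along a left order of $M^*$. Let $d_j$ count the rounds in which $j$ does not play $k_j^*$, and let $g=\min(\Delta,\min_{j,k}\mu_{jk})$. Consider such a round, and suppose that $k_j^*$ is not blocked for $j$ and that every $i<j$ plays $k_i^*$. Any arm that $j$ prefers to $k_j^*$ belongs to an earlier agent, who has priority there by stability. So $j$ either collides or plays a worse arm, and moving to $k_j^*$ would gain at least $g$. In the other rounds counted by $d_j$, the move loses at most $1$. Therefore
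\begin{equation}\label{eq:d}
g\,d_j\le\Ext_j+2B_{jk_j^*}+2\sum_{i<j}d_i .
\end{equation}
By~\eqref{eq:Bsum} and induction on $j$, we get $\sum_jd_j=O(\Sigma)$. This proves sufficiency in (b).

Under SPC we may take an order that is also a right order. Then only earlier agents can block $k_j^*$, so $B_{jk_j^*}\le\sum_{i<j}d_i$. Now~\eqref{eq:d} alone bounds $\sum_jd_j$ by a nonnegative linear combination of the external regrets. This proves sufficiency in (c).

\subsection{Necessity}
\begin{lemma}\label{lem:script}
Fix a periodic sequence of action profiles. Suppose that every agent has swap (respectively, external) regret at most $0$ over one period. Then there are no-swap-regret (respectively, no-external-regret) learners that, when run together, follow the sequence in all but $o(T)$ rounds in expectation.
\end{lemma}
\begin{proof}
Let $x_s$ be the arm that the sequence assigns to the agent in round $s$. The agent explores uniformly with probability $T^{-1/4}$ and otherwise plays $x_s$. For each map $\phi$ in the relevant class, it tracks $\sum_{s\le t}[\hat u_s(\phi(x_s))-\hat u_s(x_s)]$. When one of these estimates exceeds $T^{7/8}$, it switches permanently to the algorithm of Fact~\ref{fact}.

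Apply~\eqref{eq:fre} to the sets $\{s\le t:x_s=k\}$, stopping the martingales at the switch. With probability $1-o(1)$, all estimates are within $o(T^{7/8})$ of the corresponding sums of $u_{js}$, and there are $O(T^{3/4})$ exploring rounds. So in any market, and whatever the others do, the regret before the switch is $O(T^{7/8})$ on this event. The expected regret after the switch is $o(T)$.

Now let all agents use this rule. With probability $1-o(1)$, play up to the first switch departs from the sequence in $O(T^{3/4})$ rounds. On the exact sequence, each true sum is bounded above by the length of the period. So all estimates stay below $T^{7/8}$, and nobody switches.
\end{proof}

\textbf{Several stable matchings.} Repeating a stable matching $M\ne M^*$ gives every agent zero swap regret. Some agent is strictly worse off in $M$ than in $M^*$. By Lemma~\ref{lem:script}, uniqueness is necessary in (a) and (b).

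\textbf{No left order.} Draw an edge $i\to i'$ if $i$ prefers $k_{i'}^*$ to $k_i^*$. If $M^*$ has no left order, this digraph has a cycle. Take a shortest cycle, which has no chords. Let $M'$ give each agent on the cycle the arm of its successor, and agree with $M^*$ elsewhere. Take a period that consists of $q\ge1/g$ copies of $M^*$ and one copy of $M'$.

An agent $i$ on the cycle plays $k_i^*$ only in copies of $M^*$, where it has no profitable deviation. Consider an arm that $i$ prefers to $M'(i)$. Since there are no chords, that arm belongs in $M^*$ to an agent off the cycle. This agent still plays it in $M'$, and blocks $i$ by stability. So $i$ has no profitable deviation in $M'$ either.

An agent off the cycle always plays its stable arm and is always matched. Moving to a worse arm never helps. Moving to a better arm gains at most $1$ in $M'$ and loses at least $g$ in each copy of $M^*$. Thus all swap regrets are zero, and Lemma~\ref{lem:script} gives learners that do not converge.

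This proves the first sentence of (b). When $N=K$, exchanging the two sides preserves the set of stable matchings and exchanges left and right orders. The second sentence of (b) then follows from Karpov's theorem.

\textbf{Failure of SPC.} Start from $M^*$. Repeatedly remove a pair whose members prefer each other to the members of all other remaining pairs. If SPC fails, the process stops at a set $Q$ of at least two agents. For each $i\in Q$ there is then some $i'\in Q$ such that either $i$ prefers $k_{i'}^*$ to $k_i^*$, or $k_i^*$ prefers $i'$ to $i$.

Let $\xi=1/(4|Q|!)$. Give each agent mean $\frac12$ on its stable arm, means in $[\frac34,1]$ on better arms, and means in $[\frac12-\xi,\frac12)$ on worse arms. Take a period that consists of $q$ copies of $M^*$, followed by the $|Q|!$ matchings that permute the stable arms of $Q$ among the agents of $Q$.

Consider the constant deviation of $i\in Q$ to $k_i^*$. It changes nothing in the copies of $M^*$, and gains at most $\xi$ in each permuted matching. In at least one permuted matching it loses at least $\frac14$: either $i$ holds a better arm there, or $k_i^*$ is held by an agent who blocks $i$. So the total gain is at most $(|Q|!-1)\xi-\frac14=-\xi$. For $i\notin Q$, deviating to $k_i^*$ changes nothing. Any other constant deviation loses at least $g$ in each copy of $M^*$, so it is unprofitable for large $q$. Lemma~\ref{lem:script} now proves necessity in (c). \qed

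\rem{External regret does not suffice in Theorem~\ref{thm:main}.} Add a new agent and a new arm to the last construction. Every arm ranks the new agent last. The old agents rank the new arm last, with mean at least $\frac12-\xi$. The new agent ranks it first, so it is that agent's stable arm. Append to the period one round in which some $i\in Q$ plays the new arm and the other old agents follow $M^*$. The slack $\xi$ found above absorbs this round. So for large $q$ the old agents still have no external regret, whatever the new agent does. The new agent is denied its best arm once per period, and has linear regret under every algorithm.

\end{document}
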